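# Properly Learning Smooth Two-Layer Neural Networks Is Hard at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether over-parametrization makes a two-layer neural network easy to learn. The input $x\in\mathbb R^d$ is Gaussian. The label is an average of $k$ softplus, GELU or SiLU neurons with unit weight vectors, plus a small Gaussian noise. The learner must reach error $\varepsilon$ with a network that has nonnegative output weights and *any* width. For ReLU, this task is known to be solvable in polynomial time. We prove that for these smooth activations it is not, unless $\mathsf{NP}=\mathsf{RP}$. Writing $L=dk/\varepsilon$, we give a lower bound of $L^{\Omega(\log L/\log\log L)}$ under the randomized exponential time hypothesis, and an algorithm that runs in time $L^{O(\log L)}$. The lower bounds extend to signed networks under a norm budget, including tanh and sigmoid networks with biases.

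## 1 Introduction

Over-parametrization is a common explanation for why neural networks can be trained at all. Fitting a network of a prescribed size is NP-hard (Blum and Rivest, 1992), but the hard instances use adversarial data and forbid extra neurons. Extra neurons help in experiments (Livni et al., 2014), and at infinite width the objective becomes convex in the distribution of neurons (Bach, 2017; Mei et al., 2018; Chizat and Bach, 2018).

A basic test of this explanation uses Gaussian inputs and a target network with nonnegative output weights. Li, Ma and Zhang (2020) showed that gradient descent on a wide network of this kind learns orthonormal absolute-value targets more accurately than kernel methods can. For arbitrary weight vectors, Diakonikolas and Kane (2020) found an accurate wide network in quasi-polynomial time, by a method that covers a broad family of activations. Zheng (2026) obtained polynomial time for ReLU. These results leave open whether some polynomial amount of over-parametrization gives a polynomial-time learner for smooth activations.

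In this work, we show that it does not unless $\mathsf{NP}=\mathsf{RP}$. Under the exponential time hypothesis, we determine the exponent of the running time up to a doubly logarithmic factor.

### 1.1 Setup and Main Result

Call an activation $\sigma$ *regular* if it is not affine, it can be evaluated to any precision in polynomial time, and for some constant $A$,
$$\sup_u|\sigma^{(j)}(u)|\le A^j j!\qquad\text{for all } j\ge1. \tag{1.1}$$
By Cauchy's estimate, (1.1) holds when $\sigma'$ is bounded and analytic on a strip around the real line. Examples are tanh, sigmoid, erf, cosine, softplus, GELU and SiLU.

The learner is given $d,k,\varepsilon$ and independent samples
$$x\sim\mathcal N(0,I_d),\qquad y=f^\star(x)+\mathcal N(0,\varepsilon^2),$$
where $f^\star$ is a network of width $k$ from a class $\mathcal F$. With probability at least $2/3$, it must list the parameters of some $g\in\mathcal F$ with $\|g-f^\star\|\le\varepsilon$ in the Gaussian $L^2$ norm. **The width of $g$ is unrestricted.** We consider three settings.

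- **(a) Nonnegative output weights.** The class consists of all $\sum_j a_j\sigma(w_j^\top x)$ with $a_j\ge0$. There is no norm constraint. The activation is softplus, GELU or SiLU.
- **(b) Bounded output weights.** The class consists of all $\sum_j a_j\sigma(w_j^\top x)$ with $\sum_j|a_j|\le1$ and $\|w_j\|=1$. The activation is any regular function.
- **(c) Bounded path norm.** The class consists of all $\sum_j a_j\sigma(w_j^\top x+b_j)$ with $\sum_j|a_j|(\|w_j\|^2+b_j^2)^{1/2}\le1$. The activation is GELU, SiLU, or any bounded regular function.

In (a) and (b), the learner is also promised that the target has the form
$$f^\star(x)=\sum_{j=1}^k a_j\sigma(w_j^\top x),\qquad a_j\ge0,\quad \sum_j a_j=1,\quad\|w_j\|=1. \tag{1.2}$$
In each setting, $\mathrm{poly}(d/\varepsilon)$ samples suffice statistically, by standard Rademacher complexity bounds.

Algorithms are randomized Turing machines that read real numbers digit by digit. The randomized exponential time hypothesis (rETH) states that, for some $\gamma>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\gamma N})$.

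**Theorem 1.1 (Main result).** *Fix one of the three settings and let $L=dk/\varepsilon$.*

1. *Unless $\mathsf{NP}=\mathsf{RP}$, no learner runs in time $\mathrm{poly}(L)$.*

*Under rETH, there is a constant $c>0$ for which the following also hold.*

2. *No learner runs in time $L^{c\log L/\log\log L}$.*
3. *For every $C$ there is $c'>0$ such that no learner uses $L^C$ samples and time $\exp(L^{c'})$.*
4. *For every large constant $B$, no learner runs in time $k^{cB}$ on all instances with $d,1/\varepsilon\le(\log k)^B$.*

The theorem applies to every training method that stays in $\mathcal F$. This includes gradient descent with a fixed positive output layer, at any width and from any initialization.

The proof starts from two observations used by Li, Ma and Zhang (2020). First, the Gaussian loss is a sum of tensor decomposition problems, one for each order (see also Ge et al., 2018). Second, when the population of neurons is symmetric under sign flips, most entries of these tensors vanish. They use this *conditional symmetry* to track the learner's neurons. We impose a version of it on the target's neurons.

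- The sign pattern of every target neuron encodes a solution of an NP-complete problem. Symmetry lets us compute the first $t$ tensors of the population without knowing a solution.
- The neurons lie in a tiny spherical cap. For a smooth activation, the first $t$ tensors then determine the labels so precisely that we can simulate the training set.
- One tensor of fixed order, independent of $t$, forces every accurate network to contain a neuron whose signs encode a solution.

We complement the lower bound with an algorithm.

**Theorem 1.2 (Upper bound).** *Let $\sigma$ be softplus, GELU or SiLU, let $d,k\ge2$, and let $\varepsilon\le1/2$. Targets of the form (1.2) can be learned with time and samples $(d/\varepsilon)^{O(\log k)}$. The output is a convex combination of neurons with unit weight vectors, so it is admissible in both (a) and (b).*

For these activations, the best exponent of $L$ in (a) and (b) therefore lies between $\Omega(\log L/\log\log L)$ and $O(\log L)$ under rETH.

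### 1.2 Related Work

**Nonnegative networks with Gaussian inputs.** For ReLU, Diakonikolas et al. (2020) gave a learner that is exponential in $k$. Diakonikolas and Kane (2020) improved the time to $\mathrm{poly}(L)+(k/\varepsilon)^{O(\log^2k)}$ and extended their method to activations with nonvanishing even Hermite coefficients. Theorem 1.2 follows their plan of covering the weight vectors by means of vanishing polynomials. It saves a factor $\log k$ in the exponent when $d\le\mathrm{poly}(k/\varepsilon)$.

Diakonikolas and Kane (2024) obtain time $\mathrm{poly}(d,k)$ times a function of $\varepsilon$, which is fully polynomial for cosine. Their hypothesis is an implicitly represented polynomial. Zheng (2026) learns nonnegative ReLU networks in polynomial time from noisy labels and outputs a nonnegative network. Thus setting (a) separates ReLU from its usual smooth versions.

**Hardness of learning.** Classical NP-hardness results concern a fixed architecture and worst-case data (Blum and Rivest, 1992; Šíma, 2002). For Gaussian inputs there are statistical query bounds (Goel et al., 2020; Diakonikolas et al., 2020) and cryptographic bounds (Li, Zadik and Zampetakis, 2025). These allow arbitrary hypotheses, but rely on cancellations between neurons of opposite signs. Mondelli and Montanari (2019) derive hardness from a conjecture on tensor decomposition. Tensor spectral and nuclear norms are NP-hard to compute (Hillar and Lim, 2013; Friedland and Lim, 2018), but those reductions do not supply labeled data from a realizable target. Blanc et al. (2025) base sample–time tradeoffs on NP-hardness for specially constructed concept classes.

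**Locally simulatable encodings.** Witnesses that can be both checked and simulated locally come from work on zero knowledge and private circuits (Dwork et al., 1992; Ishai et al., 2003). Broadbent and Grilo (2020) used them to prove hardness of the quantum marginal problem. Our encoding is a self-contained instance of this idea, built from additive secret sharing and the parity constraints of Tseitin (1968).

**Organizations.** Section 2 relates the loss to tensors. Sections 3 and 4 outline the reduction and the algorithm, and Section 5 discusses their scope. Appendices A and B contain the proofs.

## 2 Preliminaries

Let $h_p$ be the orthonormal Hermite polynomials. For a function $\psi$, write $c_p(\psi)=\mathbb E[\psi(G)h_p(G)]$, where $G\sim\mathcal N(0,1)$. If $\psi$ is regular, integration by parts gives $c_p(\psi)=\mathbb E[\psi^{(p)}(G)]/\sqrt{p!}$. Infinitely many of these coefficients are nonzero, because $\psi$ is not a polynomial.

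For unit vectors, $\mathbb E[h_p(v^\top x)h_q(w^\top x)]=\mathbf 1\{p=q\}(v^\top w)^p$. Hence any sum of ridge functions $f=\sum_j\psi_j(v_j^\top x)$ with unit $v_j$ satisfies
$$\|f\|^2=\sum_{p\ge0}\Big\|\sum_jc_p(\psi_j)\,v_j^{\otimes p}\Big\|_F^2. \tag{2.1}$$

**Claim 2.1.** *Let $Q$ be a polynomial whose monomials have degree at most $p$ and of the same parity as $p$. If $|Q|\le1$ on the unit sphere, then*
$$\Big|\sum_jc_p(\psi_j)Q(v_j)\Big|\le e^pd^{p/2}\|f\|.$$

*Proof.* Multiplying monomials by powers of $\|v\|^2$, we can write $Q(v)=\langle M,v^{\otimes p}\rangle$ on the sphere, with $M$ symmetric. The polarization formula bounds each entry of $M$ by $p^p/p!\le e^p$. Apply Cauchy–Schwarz and (2.1). ∎

**Smooth versions of ReLU.** Let $\kappa$ be the Fourier transform of $\sigma''$. For softplus it is $\kappa_0(\omega)=\pi\omega/\sinh(\pi\omega)$. For SiLU it is $\kappa_0-\omega\kappa_0'$, and for GELU it is $(1+\omega^2)e^{-\omega^2/2}$. All three are positive. Fourier inversion gives, for even $p\ge2$ and $r>0$,
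$$c_p(\sigma(r\,\cdot))=\frac{(-1)^{p/2-1}\,r}{2\pi\sqrt{p!}}\int\kappa(\omega/r)\,\omega^{p-2}e^{-\omega^2/2}\,d\omega. \tag{2.2}$$
In particular, the sign of this coefficient does not depend on $r$.

**NAND systems.** A NAND system of size $N$ has $N$ variables over $\mathbb F_2$ and at most $N$ equations of the form $uu'+u''=1$. Variables may repeat within an equation. A 3-CNF formula becomes such a system of linear size: write it as a NAND circuit, and force the output $u$ to be $1$ by the equation $uu'+u=1$ with a fresh $u'$. Solving these systems is therefore NP-hard. By the sparsification lemma (Impagliazzo et al., 2001), rETH rules out time $O(2^{\gamma N})$ for some $\gamma>0$.

**Notations.** We write $z^S=\prod_{i\in S}z_i$, and identify a bit $\beta$ with the sign $(-1)^\beta$. A set is $\delta$-separated if its pairwise distances are at least $\delta$.

## 3 Overview of the Reduction

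The reduction uses the following weakening of conditional symmetry.

**Definition 3.1 (Symmetry up to order $t$).** A distribution on $\{\pm1\}^D$ is *symmetric in a block $B\subseteq[D]$ up to order $t$* if flipping all coordinates in $B$ preserves its moments of order at most $t$. Equivalently, $\mathbb E z^S=0$ whenever $|S|\le t$ and $|S\cap B|$ is odd.

The populations of Li, Ma and Zhang are symmetric in every single coordinate, to all orders. On the cube, only the uniform distribution has that property, and it encodes nothing. Our blocks have four coordinates, which leaves room for local constraints.

All parts of Theorem 1.1 follow from one statement.

**Theorem 3.1 (Reduction).** *In each setting there is a constant $C_0$ with the following property. Given a NAND system of size $N$ and an integer $t\ge48$, one can compute $D$ and $k$ with*
$$N(2t+1)\le D\le18Nt^2,\qquad D^{8t}\le k\le(2D)^{8t}.$$
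*Let $1/\rho\ge D^{C_0}$ be an integer, and set $d=D+1$ and $\varepsilon=\rho^{11}$. Suppose that on input $(d,k,\varepsilon)$ a learner uses time $T$ and at most $\rho^{-t/2}$ samples. Then a solution of the system, if one exists, can be found with probability at least $1/2$ in time $\mathrm{poly}(T,k,1/\rho)$. The polynomial does not depend on $t$.*

### 3.1 Stage 1: Encoding a Solution

We split every variable into $2t+1$ random shares. Each equation is checked on a grid, whose vertices carry products of shares and whose edges carry auxiliary bits. Flipping the four edges of a unit square preserves every check, so we can make the population symmetric in these blocks.

A monomial then has mean zero unless its edges form a cut. A cut with at most $t$ edges exposes at most $2t$ shares, which reveal nothing about the variables. This gives a population $\mathcal P$ of $k$ valid encodings whose first $t$ moments are computable from the system alone.

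### 3.2 Stage 2: Simulating the Labels

Index the coordinates of $\mathbb R^d$ by $0,\dots,D$. The target is
$$f^\star(x)=\mathop{\mathbb E}_{z\sim\mathcal P}\psi(w_z^\top x),\qquad w_z=(\alpha,\rho z),\qquad\alpha=\sqrt{1-\rho^2D}. \tag{3.1}$$
Here $\psi=\sigma$ in settings (a) and (b), and $\psi$ is a shifted and rescaled copy of $\sigma$ in (c).

By Taylor expansion, the first $t$ moments of $\mathcal P$ determine $f^\star$ up to error $\rho^{t/2}$. This is the step that fails for ReLU. With $\rho=1/k$ we have $L\le k^{13}$, while $k^{t/2}$ samples can be simulated. A large constant $t$ therefore defeats any given polynomial.

### 3.3 Stage 3: Decoding a Neuron

We build a polynomial $Q$ of degree at most $19$ that equals $1$ on the target's weight vectors. On the sphere, $|Q|\le1$, and $|Q|$ is very close to $1$ only at vectors that encode a solution. By Claim 2.1, an accurate network has a weighted sum of $Q$-values close to $1$. In each of the three settings, the weights in this sum have total absolute value at most about $1$. So some neuron encodes a solution, however many neurons there are.

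## 4 Overview of the Algorithm

The algorithm builds a short list that approximates every target weight vector of non-negligible mass. It then fits the output layer by least squares.

> **Algorithm 1** (Cover and fit)
>
> **Stage 1.** Estimate the moments of the weight vectors up to order $O(\log k)$.
>
> **Stage 2.** Start with a grid for each coordinate. Repeatedly pair up blocks of coordinates and form the product of their lists. Discard the candidates that fail a moment test, and keep a separated subset of the rest.
>
> **Stage 3.** Normalize the final list and minimize the empirical loss over convex combinations of its neurons.

The lists stay short for the following reason. Polynomials of degree $O(\log k)$ can interpolate at $O(k)$ points whose mutual distances are comparable. If too many such points passed the test, some polynomial would vanish on all target weights while being nearly $1$ around one of these points. The test excludes this. Each distance scale thus multiplies the list size by $O(k)$, and there are $O(\log(d/\varepsilon))$ scales.

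## 5 Conclusions and Discussions

For smooth activations, Gaussian inputs and a realizable target do not make proper learning tractable, even with unlimited width. Polynomial-time guarantees for training in these classes need further assumptions on the target, such as the orthogonality used by Li, Ma and Zhang.

The lower bound has two limitations. First, it needs label noise, although an inverse polynomial amount suffices. Second, it depends on the hypothesis class. Our reduction itself constructs an accurate *signed* network of larger norm, so these instances are easy once both the sign and the norm restrictions are dropped. We make no claim for a constant-factor relaxation of the budgets in (b) and (c), or for learners with biases in (a). Exact labels and the remaining $\log\log L$ factor are left open.

## A Proof of the Main Result

We state four lemmas, derive Theorems 3.1 and 1.1 from them, and then prove the lemmas. Throughout, the parameters are those of Theorem 3.1.

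**Lemma A.1 (Stage 1: encoding).** *There are absolute constants $C_1,c_1>0$ and a polynomial $\Phi\ge0$ of degree at most $8$ on $\mathbb R^D$, determined by the system and $t$, such that:*

1. *$\Phi(z)\le C_1D\max(1,\|z\|_\infty)^8$.*
2. *If $\Phi(z)\le c_1$, then a solution can be read from $\mathrm{sign}(z)$ in polynomial time.*
3. *If the system is solvable, there is a uniform distribution $\mathcal P$ on a multiset of $k$ zeros of $\Phi$ in $\{\pm1\}^D$. Each moment $\mathbb E_{\mathcal P}z^S$ with $|S|\le t$ can be computed from the system alone in time $4^t\mathrm{poly}(D)$.*

Write the learner's output as $g=\text{const}+\sum_j\psi_j(v_j^\top x)$. The $v_j$ are the directions of its nonzero weight vectors, and $\psi_j$ absorbs the scale, bias and output weight.

**Lemma A.2 (Choice of the profile).** *There are constants $p\ge19$, $A'\ge1$ and $c_2>0$, depending only on $\sigma$ and the setting, such that the following holds when $C_0$ is large. In time $\mathrm{poly}(1/\rho)$ one can find a regular $\psi$ that satisfies (1.1) with constant $A'$, has $|c_p(\psi)|\ge c_2$, and makes (3.1) an admissible target. Moreover, every $g\in\mathcal F$ with $\|g-f^\star\|\le\varepsilon$ satisfies*
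$$\sum_j|\gamma_j|\le1+\rho^{10},\qquad\text{where }\gamma_j=c_p(\psi_j)/c_p(\psi). \tag{A.1}$$

We fix $C_0$ so large that $\rho\le D^{-C_0}$ implies
$$\alpha\ge\tfrac12,\qquad 3A'D^2\le\rho^{-1/2},\qquad \max\{C_1D,\ e^pd^{p/2}/c_2\}\le1/\rho,\qquad\rho<\min\{c_1/2,\,1/10\}. \tag{A.2}$$

**Lemma A.3 (Stage 2: simulation).** *From a solvable system one can compute, in time $\mathrm{poly}(k)$, a signed combination $\tilde f$ of at most $k$ functions $\psi(w_z^\top x)$ with $\|\tilde f-f^\star\|\le\rho^{t/2}$.*

**Lemma A.4 (Stage 3: decoding).** *If $g\in\mathcal F$ and $\|g-f^\star\|\le\varepsilon$, then $g$ has a weight vector $v$ such that a solution can be read from $(\mathrm{sign}(v_0v_i))_{i\in[D]}$.*

*Proof of Theorem 3.1.* Run the learner for at most $T$ steps on samples labeled by $\tilde f$ plus noise. Decode each weight vector of the output, and test whether the result solves the system.

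Suppose that the system is solvable. The KL divergence between a true sample and a simulated sample is $\|f^\star-\tilde f\|^2/(2\varepsilon^2)$. By Pinsker's inequality, for $n\le\rho^{-t/2}$ samples the total variation distance is at most
$$\frac{\sqrt n\,\rho^{t/2}}{2\varepsilon}\le\frac{\rho^{t/4-11}}2\le\frac1{20}.$$
The learner reads at most $T$ digits of each number. Every coordinate and label has density at most $1/\varepsilon$. So computing with $\mathrm{poly}(T,k,1/\rho)$ digits produces all the digits it reads correctly, except with probability $1/20$. By Lemma A.4, we find a solution with probability at least $2/3-1/10>1/2$. ∎

*Proof of Theorem 1.1.* In parts 1–3 we take $t\ge\max(48,C_0)$ and $\rho=1/k$. Then $k\le L\le k^{13}$, and Theorem 3.1 allows $k^{t/2}$ samples.

*Parts 1 and 3.* If the learner uses at most $L^C$ samples, take a constant $t\ge26C$. Then $L=\mathrm{poly}(N)$. A polynomial running time puts NAND systems in $\mathsf{RP}$, since every answer is verified. For small $c'$, a running time of $\exp(L^{c'})$ solves them in time $2^{o(N)}$.

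*Part 2.* Take $t=\lceil\sqrt{N/\log N}\rceil$. Then $\log k=\Theta(t\log N)=o(N)$ and $\log L/\log\log L=O(t)$. The assumed running time is $T\le k^{O(ct)}=2^{O(cN)}$. For small $c$ this is at most $k^{t/2}$, so the sample bound holds. The system is then solved in time $2^{O(cN)+o(N)}$, which contradicts rETH when $c$ is small.

*Part 4.* Take $t=\lceil N/(B\log N)\rceil$ and $\rho=N^{-\lfloor B/12\rfloor}$, where $\lfloor B/12\rfloor\ge3C_0$. For large $N$ we have $D\le N^3$ and $\log k=\Theta(N/B)$. Hence $\rho\le D^{-C_0}$ and $d,1/\varepsilon\le(\log k)^B$. The sample allowance is $\rho^{-t/2}\ge e^{N/48}$, whereas $k^{cB}=2^{O(cN)}$. For small $c$, the system is solved in time $2^{O(cN)+O(N/B)}$. This contradicts rETH for small $c$ and large $B$. ∎

### A.1 Stage 1: Proof of the Encoding Lemma

**The checks.** Let $s=2t+1$. Give every variable $u$ the shares $u_1,\dots,u_s\in\mathbb F_2$. Give every equation $uu'+u''=1$ its own copy of the $s\times s$ grid graph, with a bit $\beta_e$ on each edge. Let $D$ count all shares and edge bits, so that $Ns\le D\le2Ns^2\le18Nt^2$. At the vertex $(i,j)$, impose
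$$\sum_{e\ni(i,j)}\beta_e=u_iu'_j+\mathbf 1\{i=j\}(u''_i+1). \tag{A.3}$$
Summing over a grid counts every edge twice. Since $s$ is odd, we obtain
$$0=\Big(\sum_iu_i\Big)\Big(\sum_ju'_j\Big)+\sum_iu''_i+1.$$
So if all checks hold, the sums of the shares solve the system.

Conversely, suppose the sums solve the system. Then in each grid an even number of vertices have right-hand side $1$. Joining these vertices in pairs by paths, and adding the paths modulo $2$, gives edge bits that satisfy (A.3).

**The polynomial.** In signs, a check reads $\prod_{e\ni(i,j)}z_e=R(z)$, where $R$ is multilinear in at most three coordinates. Define
$$\Phi(z)=\sum_{i\in[D]}(z_i^2-1)^2+\sum_{\text{checks}}\Big(\prod_ez_e-R(z)\Big)^2.$$
There are at most $D$ checks, and each vertex meets at most four edges. This gives the degree bound and part 1.

If $\Phi(z)\le c_1<1$, then $z_i\ne0$ and $|z_i-\mathrm{sign}(z_i)|\le|z_i^2-1|\le\sqrt{c_1}$ for all $i$. Each expression $\prod_ez_e-R(z)$ involves at most seven coordinates and is $O(1)$-Lipschitz on $[-2,2]^7$. On the cube it takes values in $\{0,\pm2\}$. For a small absolute $c_1$, it must therefore vanish at $\mathrm{sign}(z)$. This proves part 2.

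**The population.** Fix a solution. Let $\xi$ contain one bit for each share, and let $\xi'$ contain one bit for each unit square. Draw these two vectors independently, each with $4t$-wise independent uniform bits.

Concretely, let $q\in[D,2D)$ be a power of two. For each vector, evaluate a uniformly random polynomial of degree less than $4t$ over $\mathbb F_q$ at distinct points, and keep one bit of each value. There are $k=q^{8t}$ equally likely pairs of polynomials.

For a variable with value $u$, set
$$u_i=\mathbf 1\{i=1\}\,u+\xi_{u,i}+\xi_{u,i+1},$$
with indices modulo $s$. These shares sum to $u$. Choose edge bits satisfying (A.3) by any fixed rule depending on the shares. Then flip the four edges of each unit square whose bit in $\xi'$ is $1$. All checks still hold. Let $\mathcal P$ be the law of the resulting sign vector.

Any $2t$ shares are independent and uniform. Indeed, they depend on at most $4t$ bits of $\xi$, so we may treat $\xi$ as fully uniform. The $s$ shares of each variable are then uniform subject to their sum, independently across variables, and $2t<s$.

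**The moments.** Let $|S|\le t$. There are two cases.

*Case 1: some unit square contains an odd number of edges of $S$.* The parity of the bits in $S$ is a function of $\xi$ plus the sum of $\xi'$ over all such squares. This sum is nonempty and has at most $2t$ terms. It is therefore uniform given $\xi$, and $\mathbb Ez^S=0$. This is the symmetry of Definition 3.1.

*Case 2: every unit square contains an even number of edges of $S$.* Fix a grid, and let $F$ be the set of its edges that lie in $S$. Unit squares generate the cycle space of the grid, so $F$ meets every cycle evenly. Hence $F$ is the edge boundary of a vertex set $U$.

Call a row or column *clean* if it contains no edge of $F$. Since $|F|<s$, there is at least one clean row and one clean column. The union of all clean rows and columns is connected through edges outside $F$. After replacing $U$ by its complement if necessary, this union is disjoint from $U$.

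Summing (A.3) over $U$ now expresses $\sum_{e\in F}\beta_e$ through the shares $u_i,u''_i$ of the unclean rows and the shares $u'_j$ of the unclean columns. There are at most $2|F|$ of these.

Doing this in every grid writes $z^S$ as an explicit function of at most $2t$ shares. The function does not depend on the solution, and its arguments are independent and uniform. We compute its mean by enumeration. This proves part 3. ∎

### A.2 Proof of the Profile Lemma

*Setting (a).* Take $\psi=\sigma$ and $p=20$. By (2.2), $c_p(\sigma)\ne0$ and every $\gamma_j$ is nonnegative. Apply Claim 2.1 to $g-f^\star$ with $Q=1$. Together with (A.2), this gives $\sum_j\gamma_j\le1+\varepsilon/\rho=1+\rho^{10}$.

*Setting (b).* Take $\psi=\sigma$ and any $p\ge19$ with $c_p(\sigma)\ne0$. Then $\gamma_j=a_j$, so (A.1) holds.

*Setting (c).* For bounded $\sigma$ choose $p$ as in (b), and for GELU or SiLU take $p=20$. For $r\ge0$ and $(r,b)\ne0$, define
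$$\Gamma(r,b)=\frac{|c_p(\sigma(r\,\cdot+b))|}{\sqrt{r^2+b^2}}.$$
We claim that $\Gamma$ attains a positive maximum $\Gamma^\star$. It is locally Lipschitz, and $\Gamma(1,0)>0$. It tends to zero at the origin, because its numerator is $O(r^p)$ by (1.1). If $\sigma$ is bounded, $\Gamma$ also tends to zero at infinity, and the claim follows.

For GELU and SiLU, put
$$J=\frac1{2\pi\sqrt{p!}}\int\omega^{p-2}e^{-\omega^2/2}\,d\omega.$$
With $\varphi$ the Gaussian density, for $r>0$ we have $|c_p(\mathrm{ReLU}(r\,\cdot+b))|=r|\varphi^{(p-2)}(b/r)|/\sqrt{p!}\le rJ$. Since $\sigma-\mathrm{ReLU}$ is bounded, $\limsup\Gamma\le J$ at infinity. On the other hand, $\kappa(\omega)=1+\theta\omega^2+O(\omega^4)$ on all of $\mathbb R$, with $\theta=1/2$ for GELU and $\theta=\pi^2/6$ for SiLU. So (2.2) gives $\Gamma(r,0)>J$ for large $r$, and the claim follows again.

Fix a compact rational rectangle that contains a maximizer and avoids the origin. A grid search with numerical integration finds, in time $\mathrm{poly}(1/\rho)$, a rational point of it with $\Gamma(r,b)\ge\Gamma^\star/(1+\rho^{10})$. Set
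$$\psi(u)=\sigma(ru+b)/\sqrt{r^2+b^2}.$$
The bound (1.1) is uniform over the rectangle, $|c_p(\psi)|\ge\Gamma^\star/2$, and (3.1) has path norm $1$. Every $g\in\mathcal F$ has $\sum_j|c_p(\psi_j)|\le\Gamma^\star$, which gives (A.1). ∎

### A.3 Stage 2: Proof of the Simulation Lemma

For $|S|\le t$, use Lemma A.1 to compute $M_S=\mathbb E_{\mathcal P}\prod_{i\in S}(1-z_i)/2\in[0,1]$. For $|B|\le t$, place the signed mass
$$\nu(B)=\sum_{S\supseteq B,\ |S|\le t}(-1)^{|S\setminus B|}M_S$$
on the sign vector that is negative exactly on $B$.

Möbius inversion gives $\sum_{B\supseteq S}\nu(B)=M_S$. Thus $\nu$ and $\mathcal P$ integrate every polynomial of degree at most $t$ to the same value. The measure $\nu$ has at most $(D+1)^t\le k$ atoms, and
$$\sum_B|\nu(B)|\le\sum_{|S|\le t}2^{|S|}\le(3D)^t.$$

Let $\tilde f(x)=\int\psi(w_z^\top x)\,d\nu(z)$, and write $x=(x_0,x')$. Expand $\psi(\alpha x_0+\rho z^\top x')$ to order $t$ around $\alpha x_0$. The Taylor polynomial has degree at most $t$ in $z$, so it cancels in $f^\star-\tilde f$.

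By (1.1), the remainder is at most $(A'\rho|z^\top x'|)^{t+1}$. Since $z^\top x'\sim\mathcal N(0,D)$ and $(2t+1)!!\le D^{t+1}$, its $L^2$ norm is at most $(A'\rho D)^{t+1}$. By (A.2),
$$\|f^\star-\tilde f\|\le\big(1+(3D)^t\big)(A'\rho D)^{t+1}\le(3A'\rho D^2)^{t+1}\le\rho^{t/2}.\qquad∎$$

### A.4 Stage 3: Proof of the Decoding Lemma

For a unit vector $v$, define $\zeta(v)\in\mathbb R^D$ by $\zeta(v)_i=v_0v_i/(\alpha\rho)$. Then $\zeta(w_z)=z$ and $\|\zeta(v)\|_\infty\le1/\rho$. Lemma A.1 and (A.2) give $0\le\rho^9\Phi(\zeta(v))\le1$.

If $p$ is even, let $\chi=1$. If $p$ is odd, let $\chi(u)=\frac32(u/\alpha)-\frac12(u/\alpha)^3$. In both cases $\chi(\alpha)=1$, and $|\chi|\le1$ on $[-1,1]$ because $\alpha\ge1/2$. The polynomial
$$Q(v)=\chi(v_0)\big(1-\rho^9\Phi(\zeta(v))\big)$$
has degree at most $19$ and satisfies the assumptions of Claim 2.1. It equals $1$ at every weight vector $w_z$ of the target. Applying the claim to $g-f^\star$, and using (A.2), gives
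$$\sum_j\gamma_jQ(v_j)\ge1-\varepsilon/\rho=1-\rho^{10}.$$

Suppose that $\Phi(\zeta(v_j))>c_1$ for every $j$. By (A.1), the left side is then at most $(1+\rho^{10})(1-c_1\rho^9)$. This is less than $1-\rho^{10}$, since $\rho<c_1/2$. Hence some $j$ has $\Phi(\zeta(v_j))\le c_1$, and part 2 of Lemma A.1 applies. ∎

## B Proof of the Upper Bound

Let $\mu=\frac12\sum_ja_j(\delta_{w_j}+\delta_{-w_j})$, which has at most $K=2k$ atoms. Let $\varepsilon'$ be a rational number of order $\varepsilon$, smaller than it by a large constant factor. Call an atom *heavy* if its mass is at least $\lambda=\varepsilon'/k$. At least one atom is heavy.

**Proposition B.1 (Short lists).** *With probability at least $0.9$, and with time and samples $(d/\varepsilon)^{O(\log k)}$, one can compute a list that has a point within distance $\varepsilon'$ of every heavy atom.*

*Proof of Theorem 1.2.* Normalize the nonzero points of the list. Every heavy atom is then within $2\varepsilon'$ of a list point, and the other atoms have total mass at most $2\varepsilon'$. Since $\|\sigma(w^\top x)-\sigma(v^\top x)\|\le A\|w-v\|$, some convex combination of the listed neurons has error $O(\varepsilon')$.

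Draw fresh samples, polynomially many in $1/\varepsilon$ and the list size. By Chebyshev's inequality and a union bound, with probability $0.9$ all empirical inner products among the listed neurons and the label are accurate to $\varepsilon'^2$. The empirical loss is then accurate to $O(\varepsilon'^2)$ on the whole simplex. Minimizing it is a convex quadratic program, and the minimizer has error $O(\varepsilon')\le\varepsilon$. ∎

It remains to prove the proposition. If $d\le\log k$, a grid of size $(d/\varepsilon)^{O(d)}$ suffices, so assume $d>\log k$. By appending zero coordinates to the atoms, we may also assume that $d$ is a power of two.

Let $h$ be the least odd integer with $2^h\ge4(K+1)$, and let $\ell=128h=O(\log k)$. Define $\eta_i=10^{5i}\eta_0$, where $\eta_0$ is chosen so that $\eta_{\log_2d}=\varepsilon'$. Then $1/\eta_0=\mathrm{poly}(d/\varepsilon)$.

### B.1 Stage 1: Estimating the Moments

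Let $\mathbf i$ be a multi-index of order $p=2\ell$, and let $\mathrm{He}_{\mathbf i}$ be the corresponding monic Hermite polynomial. Integration by parts gives
$$\mathbb E[y\,\mathrm{He}_{\mathbf i}(x)]=\mathbb E[\sigma^{(p)}(G)]\cdot\mathbb E_\mu w^{\mathbf i}.$$
Restricting the integral in (2.2) to $[1,2]$ shows that $|\mathbb E\sigma^{(p)}(G)|=\Omega(1)$. By Cauchy–Schwarz and hypercontractivity, $y\,\mathrm{He}_{\mathbf i}(x)$ has variance $O(3^pp!)$.

The odd moments of $\mu$ vanish. The lower even moments are obtained from those of order $p$ by multiplying by powers of $\|w\|^2=1$, which increases errors by at most $d^{p/2}$. Since $p=O(d)$, we can use $d^{O(\ell)}/\tau^2$ samples to estimate all moments up to order $2\ell$ within $\tau$, with probability $0.9$. Denote the resulting linear functional by $\widehat{\mathbb E}$. We take
$$\tau=\frac{\lambda}{20(\ell+1)^2}\Big(\frac{\eta_0^2}{d}\Big)^{\ell}.$$

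### B.2 Stage 2: The Moment Test

Fix a block $I$ of coordinates, a point $c\in[-1,1]^I$, and a resolution $\eta\ge\eta_0$. For a polynomial $P$ on $\mathbb R^I$, write $P(c+v)=\sum_j\langle T_j,v^{\otimes j}\rangle$ with symmetric tensors $T_j$. Define
$$\|P\|_c=\sum_{j\ge0}(2\eta)^j\|T_j\|_F,\qquad V_c(P)=\sum_{j\ge1}(2\eta)^{2j}\|T_j\|_F^2.$$
The norm $\|\cdot\|_c$ is submultiplicative, because symmetrization does not increase the Frobenius norm.

If $\deg P\le\ell$, the absolute values of the monomial coefficients of $P$ sum to at most
$$\sum_j(2\sqrt d)^j\|T_j\|_F\le(\ell+1)(\sqrt d/\eta_0)^\ell\sqrt{P(c)^2+V_c(P)}.$$
By the choice of $\tau$,
$$\big|\widehat{\mathbb E}P^2-\mathbb E_\mu P^2\big|\le\frac\lambda{20}\big(P(c)^2+V_c(P)\big). \tag{B.1}$$

We say that $c$ *passes at resolution $\eta$* if
$$P(c)^2\le\frac4\lambda\widehat{\mathbb E}P^2+2V_c(P)\qquad\text{for all }P\text{ of degree at most }\ell. \tag{B.2}$$
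Checking this amounts to testing whether a matrix of dimension at most $(d+1)^\ell$ is positive semidefinite.

**Claim B.2.** *If $c$ is within distance $\eta$ of the projection $w_I$ of a heavy atom, then $c$ passes.*

*Proof.* By Cauchy–Schwarz, $|P(w_I)-P(c)|\le\sum_{j\ge1}\eta^j\|T_j\|_F\le\sqrt{V_c(P)/3}$. Hence $P(c)^2\le\frac2\lambda\mathbb E_\mu P^2+\frac23V_c(P)$. By (B.1), the right side of (B.2) is at least $\frac95P(c)^2+\frac7{15}V_c(P)$. ∎

**Claim B.3.** *Let $\delta\ge5000\eta$. A $\delta$-separated set of passing points inside a ball of radius $2\delta$ has at most $8K$ elements.*

*Proof.* Suppose there are more, and measure positions from the center of the ball. By the pigeonhole principle, some $K+1$ of the points, say $c_0,\dots,c_K$, have squared norms within $\delta^2/2$ of each other. For $i\ne j$,
$$\langle c_i,c_i-c_j\rangle=\tfrac12\big(\|c_i-c_j\|^2+\|c_i\|^2-\|c_j\|^2\big)\in[\delta^2/4,\ 8\delta^2].$$
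So the affine function $U_i(v)=1-\langle c_i,c_i-v\rangle/(8\delta^2)$ equals $1$ at $c_i$ and lies in $[0,31/32]$ at the other points. Its gradient contributes at most $\eta/(2\delta)\le10^{-4}$ to each norm $\|\cdot\|_{c_j}$. By submultiplicativity, for all $i,j$,
$$\big\|U_i^{128}-\mathbf 1\{i=j\}\big\|_{c_j}\le1/20.$$

We now use the standard amplification polynomial (see, e.g., Buhrman et al., 2007),
$$H(Y)=\sum_{j>h/2}\binom hjY^j(1-Y)^{h-j},$$
which satisfies $1-H(Y)=H(1-Y)$. If $\|Y\|_c\le1/20$, then $\|H(Y)\|_c\le2^h(21/400)^{h/2}\le2^{-h}$. Therefore the polynomials $P_i=H(U_i^{128})$ have degree at most $\ell$ and satisfy
$$\|P_i-\mathbf 1\{i=j\}\|_{c_j}\le2^{-h}.$$

Since $\mu$ has at most $K$ atoms, some combination $P=\sum_{i=0}^K\theta_iP_i$ with $\theta\ne0$ vanishes on all their projections. Normalize it so that $\theta_j=1=\max_i|\theta_i|$ for some $j$. Then $\|P-1\|_{c_j}\le(K+1)2^{-h}\le1/4$. Hence $P(c_j)\ge3/4$ and $V_{c_j}(P)\le1/16$.

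However, $\mathbb E_\mu P^2=0$, so (B.1) and (B.2) give $P(c_j)^2\le\frac{11}4V_{c_j}(P)$. This is a contradiction. ∎

### B.3 Proof of Proposition B.1

For each single coordinate, start with the list $\eta_0\mathbb Z\cap[-1,1]$. At level $i$ the blocks have $2^i$ coordinates. We maintain the invariant that the projection of every heavy atom is within $\eta_i$ of the list of its block.

To merge two blocks, form the product of their lists and retain the points that pass at resolution $2\eta_i$. Among these, keep a maximal $10^4\eta_i$-separated subset. Every heavy atom projects to within $\sqrt2\eta_i$ of a point of the product, and that point passes by Claim B.2. Since $(2+10^4)\eta_i\le\eta_{i+1}$, the invariant is preserved.

To bound the size of the new list $\mathcal L_0$, let $\delta_0=10^4\eta_i$. Let $\mathcal L_{j+1}$ be a maximal $2^{j+1}\delta_0$-separated subset of $\mathcal L_j$. Balls of radius $2^{j+1}\delta_0$ around $\mathcal L_{j+1}$ cover $\mathcal L_j$, so Claim B.3 gives $|\mathcal L_j|\le8K|\mathcal L_{j+1}|$.

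The cube has diameter at most $2\sqrt d$, so a single point remains after $O(\log(d/\varepsilon))$ steps. Every list therefore has size
$$(8K)^{O(\log(d/\varepsilon))}=(d/\varepsilon)^{O(\log k)}.$$
There are $d-1$ merges, each taking time polynomial in this bound and in $d^\ell$. The final list has accuracy $\eta_{\log_2d}=\varepsilon'$. ∎
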